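# Coverage without Convergence: Sequential Gibbs Sampling in Regular Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Markov chain Monte Carlo (SMCMC) follows a growing data set with independent chains and is usually justified by convergence to the posterior. We show that its intervals can be valid when convergence fails. The setting is Gibbs sampling for independent observations from a correctly specified, regular latent variable model with a fixed-dimensional parameter and exponential family complete data. The chains start from an asymptotically normal posterior at sample size $t_0$. They then follow any common, predetermined schedule with boundedly many updates per observation. For smooth functionals whose gradient is not orthogonal to a direction of greatest missing information, frequentist coverage tends to the nominal level as $t_0\to\infty$, uniformly over schedules, later times and ensemble sizes. Yet for large fixed $t_0$, no such schedule converges to the posterior. The result includes a sampler that discards each observation on arrival. The proof represents the true parameter as one more chain.

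## 1. Introduction

Bayesian analysis of a data stream calls for a sequence of posteriors $\pi_t=\pi(\theta^{(t)}\mid Y_1,\ldots,Y_t)$, where the unknown $\theta^{(t)}=(\theta^{(t-1)},\eta_t)$ may gain a component with each observation. The SMCMC algorithm of Yang and Dunson [18] runs $L$ independent chains. When $Y_t$ arrives, each chain generates $\eta_t$ from a jumping kernel $J_t$ and then iterates a kernel $T_t$ that preserves $\pi_t$. The current states, called the ensemble, are reported as posterior draws.

Latent variable models are leading examples. The new component is a class label in a finite mixture and a Gaussian variable in probit regression. A Gibbs sweep revisits all $t$ latent variables, so the cost per observation grows without bound. Yang and Dunson close by proposing cheaper versions that update less often or forget the data outside a window.

Several cheap methods are in use. Sequential imputation [11] draws each latent variable once and attaches importance weights. Like other particle methods for static parameters, it degenerates over time [10]. Practical filtering [13] runs unweighted chains on a moving window, and the incremental Gibbs sampler [3] revises a few old labels per observation. Conditional density filtering [9] propagates statistics computed at point estimates. All these methods are motivated as approximations to $\pi_t$. For smooth log-concave targets with suitable concentration, Lee, Mangoubi and Vishnoi [12] guarantee such an approximation at a cost per observation that is polylogarithmic in the time horizon.

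In this paper, we ask what the ensemble means when it is *not* close to the posterior. Consider a regular latent variable model, as defined in Section 2, with largest fraction of missing information $\gamma\in(0,1)$. Start the chains from an asymptotically normal posterior at a large sample size $t_0$, and give them a common schedule fixed in advance. We prove the following.

1. **Every schedule is calibrated.** For any schedule using $O(t^{1+\kappa})$ updates by time $t$, with $\kappa<1/2$, the coverage error of the ensemble's intervals is small uniformly in time (Theorem 3.8). This holds for smooth functionals outside an exceptional class described there.
2. **No bounded-cost schedule converges.** With $M$ updates per observation, the ensemble's limiting variance in some direction exceeds that of the posterior by a factor of at least $1+\gamma^2/(32M)$ infinitely often. The order $1/M$ is sharp (Theorem 3.9).
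3. **No data need be stored.** Imputing each latent variable once, without weights, is one of these schedules. It attains the rate $t^{-1/2}$ exactly when $\gamma<1/2$. Otherwise the ensemble becomes nearly singular to the posterior, and its intervals remain calibrated.

Saving computation therefore lengthens the intervals, and it lengthens them by the amount needed to preserve coverage.

Several ingredients have precedents. Geweke [7] lets a Markov chain generate its own data in order to test software, and Grosse, Ghahramani and Adams [8] run sequential samplers backward from the true parameter. Theorem 3.1 is a sequential form of their idea. Its Gaussian corollary parallels the calibration of unconverged linear solvers proved by Cockayne, Ipsen, Oates and Reid [5]. The threshold $1/2$ is familiar from recursive point estimation with incomplete data [15, 4], and Wang and Robins [17] study large-sample variances of imputation estimators for a fixed data set. Our contribution is the frequentist coverage theorem for non-Gaussian models, valid over an infinite horizon for arbitrary schedules.

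Section 2 describes the samplers and Section 3 develops the theory. Sections 4 and 5 treat Gaussian mixtures and probit regression.

## 2. Sequential Markov chain Monte Carlo on a fixed budget

### 2.1. Notation and assumptions

The pairs $(Y_i,Z_i)$ are i.i.d. from $P_{\theta^*}$, and only the $Y_i$ are observed. The parameter lies in an open convex set $\Theta\subset\mathbb R^d$.

**(A1)** $P_\theta$ has density $\exp\{\phi(\theta)^Ts(y,z)\}$ with respect to a fixed measure. The exponent is concave in $\theta$, the map $\phi$ is $C^3$ near $\theta^*$, and $E_{\theta^*}e^{x|s|}<\infty$ for some $x>0$.

**(A2)** The prior has a probability density that is positive and Lipschitz near $\theta^*$.

A constant coordinate of $s$ carries the normalizing constant. Let $u=D\phi(\theta^*)^Ts$ be the complete-data score, and put
$$s^*=E_{\theta^*}s,\qquad a(y)=E_{\theta^*}(u\mid y),\qquad \Gamma(y)=\operatorname{cov}_{\theta^*}(u\mid y).$$
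The complete and observed information matrices are $I_c=\operatorname{cov}(u)$ and $I_o=\operatorname{cov}\{a(Y)\}$.

**(A3)** $I_o$ is nonsingular and $I_o\ne I_c$.

After an affine change of coordinates, we take $\theta^*=0$ and $I_c=I$. The fraction of missing information is then $\Gamma=E\,\Gamma(Y)=I-I_o$, with largest eigenvalue $\gamma\in(0,1)$. Write $a_i=a(Y_i)$, $\Gamma_i=\Gamma(Y_i)$ and $\bar a_n=n^{-1}\sum_{i\le n}a_i$.

### 2.2. Markov chain construction

A *schedule* is a deterministic sequence of sample sizes $t_0=n_0\le n_1\le\cdots\to\infty$ with $n_k\le 2n_{k-1}$, together with nonempty sets $A_k\subset\{1,\ldots,n_k\}$. Each $A_k$ contains the new indices $n_{k-1}<i\le n_k$, and $A_1=\{1,\ldots,n_1\}$. The budget is
$$\sum_{k\ge1:\,n_k\le t}|A_k|\le Mt^{1+\kappa}\quad\text{for all }t,\tag{2.1}$$
where $M\geq 1$ and $0\le\kappa<1/2$.

The $L$ chains share the schedule and run independently given the data, as follows.

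1. Draw $\theta_0$ from a law $\mu_0$ depending on $Y_1,\ldots,Y_{t_0}$.
2. At step $k\ge1$, draw $Z_i\sim P_{\theta_{k-1}}(\cdot\mid Y_i)$ independently for $i\in A_k$, keeping the other imputations. Then draw $\theta_k$ from the posterior given the $n_k$ completed observations.

Drawing the new latent variables is the jumping kernel, and the rest of the step is the transition kernel. The parameter draw needs only the running sum of $s(Y_i,Z_i)$. Hence $\kappa=0$ means bounded amortized cost per observation.

Let $\mu_k$ be the law of $\theta_k$ given the data. We measure the quality of the start by
$$\delta_0=E\big\|\mu_0-N(I_o^{-1}\bar a_{t_0},\,I_o^{-1}/t_0)\big\|_{TV}.$$
For the posterior $\pi_t$ of $\theta$, the Bernstein–von Mises theorem [16, Theorem 10.1] gives
$$E\big\|\pi_t-N(I_o^{-1}\bar a_t,\,I_o^{-1}/t)\big\|_{TV}\to0.\tag{2.2}$$
Beyond (A1)–(A3), it requires uniformly consistent tests of $\theta^*$ against the complement of each neighborhood. Under (2.2), one converged run on a fixed initial data set makes $\delta_0$ as small as desired.

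### 2.3. Choice of the schedule

Moving windows, cyclic scans and mini-batches are all allowed. So are random schedules satisfying (2.1) that are independent of the data and shared by the chains, since we may condition on them. We will examine two cases explicitly.

1. *No storage:* $n_k=t_0+k$, and $A_k=\{n_k\}$ for $k\ge2$.
2. *Geometric sweeps:* $n_k=\lceil qn_{k-1}\rceil$ with $1<q\le2$, and $A_k=\{1,\ldots,n_k\}$. Here $\kappa=0$ and $M=q/(q-1)$.

## 3. Calibration results

We begin with an exact representation and use it to equate two variances in a linearized chain. We then show that the linearization remains accurate at all times.

### 3.1. The true parameter as an additional chain

In this subsection the Bayesian model is arbitrary, and $(\theta^{(t)},Y^{(t)})$ has its joint law under the prior. Let $J_t$ be the exact conditional law of $\eta_t$ given $(\theta^{(t-1)},Y^{(t)})$. Let $T_t$ be any kernel preserving $\pi_t$, representing all the iterations at time $t$. Denote the chains, started from $\pi_0$, by $X_t^1,\ldots,X_t^L$.

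Now build a second system with chains $\tilde X^0,\ldots,\tilde X^L$, started independently from $\pi_0$. At time $t$, draw $\tilde Y_t$ from the model's conditional law of $Y_t$ given $\theta^{(t-1)}=\tilde X^0_{t-1}$ and $Y^{(t-1)}=\tilde Y^{(t-1)}$. Then move all $L+1$ chains independently by $J_t$ and $T_t$, using these data.

**Theorem 3.1.** *For every $t$,*
$$(Y^{(t)},\theta^{(t)},X_t^1,\ldots,X_t^L)\overset{d}{=}(\tilde Y^{(t)},\tilde X_t^0,\tilde X_t^1,\ldots,\tilde X_t^L).$$

*Proof.* Suppose that $(\tilde Y^{(t-1)},\tilde X^0_{t-1})$ has the model's joint law. Drawing $\tilde Y_t$ and applying $J_t$ produces the model's joint law at time $t$. In particular, chain $0$ then has conditional law $\pi_t$ given the data, and $T_t$ preserves this. The first two coordinates therefore agree in law by induction. In both systems the other chains are the same functions of the data and of independent random inputs. ∎

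**Corollary 3.2.** *Suppose the move at time $t$ has the form $x\mapsto B_tx+c_t(Y^{(t)})+W_t$, where neither the matrix $B_t$ nor the law of the fresh noise $W_t$ depends on $x$ or the data. Write the resulting chain as $m_t(Y^{(t)})+N_t$, where $N_t$ collects the initial draw and the noises. Then*
$$\theta^{(t)}-m_t,\quad X_t^1-m_t,\quad\ldots,\quad X_t^L-m_t$$
*are independent copies of $N_t$.*

*Proof.* In the second system, $\tilde X_t^l-m_t(\tilde Y^{(t)})$ is a fixed linear function of the initial draw and noises of chain $l$. These inputs are i.i.d. over $l=0,\ldots,L$. ∎

The corollary applies to Gibbs updates of any predetermined blocks in a jointly Gaussian model, such as Gaussian process regression with known covariance. For a linear functional with positive ensemble variance, the rank of the truth among the chains is exactly uniform under the prior. This holds in every dimension and for every budget.

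Invariance alone is not enough. Let $\theta\sim N(0,1)$ and $Y\mid\theta\sim N(\theta,1)$, and replace each chain by a posterior draw independently with probability $1/2$. The ensemble's distribution function at the truth is $[\Phi(\theta)+\Phi\{\sqrt2(\theta-Y/2)\}]/2$. This average of two distinct uniform variables has variance below $1/12$, so it is not uniform.

### 3.2. Variance of the linearized chain

Return to Section 2. Constants $C,c>0$ may depend on the model, the prior, $\theta^*$, $M$ and $\kappa$. They never depend on $t_0$, $k$, $L$ or the schedule.

For $k\ge1$ and $i\le n_k$, let $\tau_k(i)<k$ be the index of the parameter draw that generated the value of $Z_i$ held at step $k$. Then
$$n_{\tau_k(i)}\ge i/2.\tag{3.1}$$
Define an operator on sequences by
$$(Px)_0=0,\qquad (Px)_k=\frac1{n_k}\sum_{i\le n_k}x_{\tau_k(i)}.$$
It describes a backward walk, which moves from $k$ to $\tau_k(i)$ for a uniform $i$ and ends at $0$.

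For $0\le g<1$, put $G(g)=\sum_{r\ge0}g^rP^r$. If the walk from $k$ is stopped with probability $1-g$ before each move, its final index has law
$$\omega_{k0}(g)=G_{k0}(g),\qquad \omega_{kj}(g)=(1-g)G_{kj}(g)\quad(j\ge1).$$
For $m\ge t_0$, let $F_k(m;g)=\sum_{j:n_j\le m}\omega_{kj}(g)$. This equals $Eg^\ell$, where $\ell$ is the number of moves needed to reach sample size at most $m$. It is therefore nondecreasing in both $m$ and $g$. Define
$$v_k(g)=\frac1{1-g}\sum_{j,j'}\frac{\omega_{kj}(g)\omega_{kj'}(g)}{\max(n_j,n_{j'})}
=\frac1{1-g}\sum_{m\ge t_0}\frac{F_k(m;g)^2}{m(m+1)}.\tag{3.2}$$
Set $V_k=v_k(\Gamma)$, applying the function to the eigenvalues, and $\sigma_k^2=v_k(\gamma)=\|V_k\|$. Note that $V_k\succeq I_o^{-1}/n_k$.

Index the latent draws by pairs $(i,j)$ with $i\in A_{j+1}$. Given noises $e_{ij}$ for the latent draws and $\zeta_j$ for the parameter draws, the linearized chain is
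$$\hat\theta_k=\Gamma(P\hat\theta)_k+\xi_k,\tag{3.3}$$
where
$$\xi_0=I_o^{-1}\bar a_{t_0}+(t_0I_o)^{-1/2}\zeta_0,\qquad
\xi_k=\bar a_{n_k}+\frac1{n_k}\sum_{i\le n_k}e_{i,\tau_k(i)}+\frac{\zeta_k}{\sqrt{n_k}}\quad(k\geq1).$$
Its solution splits into a data part and a simulation part, $\hat\theta_k=D_k+N_k$, with
$$D_k=\sum_j\omega_{kj}(\Gamma)I_o^{-1}\bar a_{n_j},\qquad
N_k=\sum_{(i,j)}\alpha_{ij}(\Gamma)e_{ij}+\sum_j\alpha_j(\Gamma)\zeta_j.$$
Suppressing their dependence on $k$, the coefficients are
$$\alpha_{ij}(g)=\sum_{l:\,\tau_l(i)=j}\frac{G_{kl}(g)}{n_l},\qquad
\alpha_0(g)=\frac{G_{k0}(g)}{\sqrt{(1-g)t_0}},\qquad
\alpha_j(g)=\frac{G_{kj}(g)}{\sqrt{n_j}}\quad(j\ge1).$$
They are nonnegative and nondecreasing in $g$.

The term $D_k$ is the error of the ensemble's center, and (3.2) gives $\operatorname{cov}(D_k)=V_k$. The term $N_k$ is the spread around that center. The next lemma shows that it has the same covariance when the noises are uncorrelated with $\operatorname{cov}(e_{ij})=\Gamma$ and $\operatorname{cov}(\zeta_j)=I$.

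**Lemma 3.3.** *For every schedule, every $k$ and every $g\in[0,1)$,*
$$g\sum_{(i,j)}\alpha_{ij}(g)^2+\sum_j\alpha_j(g)^2=v_k(g).$$

*Proof.* Consider an auxiliary scalar model with observations $a_i\mid\vartheta\sim N((1-g)\vartheta,1-g)$ and latent variables $u_i\mid a_i,\vartheta\sim N(a_i+g\vartheta,g)$. Each complete observation contributes $\vartheta u_i-\vartheta^2/2$ to the log likelihood. Under a flat prior, the complete-data posterior is thus $N(\bar u_n,1/n)$.

Fix $a_1,\ldots,a_{t_0}$ and take the resulting proper posterior as the initial law, so that
$$\vartheta\sim N\Big(\frac{\bar a_{t_0}}{1-g},\frac1{(1-g)t_0}\Big).$$
The sampler of Section 2.2 is then exactly (3.3), with $\Gamma=g$ and independent Gaussian noises. By Corollary 3.2, $\vartheta-D_k$ has the law of $N_k$, whose variance is the left side of the claim.

On the other hand, $D_k-\vartheta=(1-g)^{-1}\sum_j\omega_{kj}\bar a'_{n_j}$, where $a_i'=a_i-(1-g)\vartheta$. The sum $\sum_{i\le t_0}a_i'$ is $N(0,(1-g)t_0)$. The later $a_i'$ are i.i.d. $N(0,1-g)$ and independent of this sum. The variance is therefore (3.2). ∎

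The scale $\sigma_k$ can be far larger than $n_k^{-1/2}$, and errors must be controlled relative to it. From now on write $G=G(\gamma)$. Choose $\beta\in(0,1/4)$ with $\gamma2^\beta<1-\beta$, and set
$$12\epsilon=\min\{\beta/16,\,(1-2\kappa)/4\},\qquad \lambda_k=n_k^{-1/2+\epsilon},\qquad h=G\lambda.$$
Thus $h=\gamma Ph+\lambda$. In the next lemma $n$ denotes the sequence $(n_k)$, and products and powers are termwise.

**Lemma 3.4.** *For fixed $0<x\le1$:*

*(a) $n^{-1/2}\le h\le Cn^{-\beta}$, $\;Ph\le h/\gamma$, and $P(n^{-x}h)\le Cn^{-x/4}h$.*

*(b) $(Gn^{-1/2-x})_k\le Ct_0^{-x}\sigma_k$.*

*(c) $\{G(n^{-6\epsilon}h)\}_k\le Ct_0^{-4\epsilon}\min(h_k,\sigma_k)$.*

*Proof.* (a) The recursion gives $h\geq\lambda$ and $Ph\le h/\gamma$. By (3.1), $Pn^{-\beta}\le2^\beta n^{-\beta}/(1-\beta)$, and the upper bound on $h$ follows by induction. For the last bound, split the average at $i=n_k^{1/4}$. The larger indices contribute at most $Cn_k^{-x/4}(Ph)_k$. The smaller ones contribute at most $Cn_k^{-3/4}\le Cn_k^{-1/4}h_k$.

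(b) Monotonicity of $F_k$ and (3.2) give $F_k(m;\gamma)^2\le m\sigma_k^2$. Hence $\sum_{j:n_j\le m}G_{kj}\le C\sqrt m\,\sigma_k$. Now sum over the ranges $2^rt_0\le n_j<2^{r+1}t_0$.

(c) Let $p=1+12\epsilon$, so that $n^{-6\epsilon}h\le h^p$. Convexity with weights $\sqrt\gamma$ and $1-\sqrt\gamma$, followed by Jensen's inequality, gives
$$h^p\le\gamma^{(1+p)/2}P(h^p)+C\lambda^p.$$
Apply $G$ and use the entrywise inequality $\gamma GP\le G$ to obtain
$$G(h^p)\le\gamma^{(p-1)/2}G(h^p)+CG(\lambda^p).$$
All sums are finite, so $G(h^p)\le CG(\lambda^p)\le CGn^{-1/2-4\epsilon}$. Part (b) and the inequality $n^{-1/2-4\epsilon}\le t_0^{-4\epsilon}\lambda$ give the two bounds. ∎

### 3.3. Calibration of sequential MCMC

We first expand the two kinds of Gibbs update.

**Lemma 3.5.** *There is a function $b\ge1$, with all moments of $b(Y)$ finite, such that for $\theta$ near $0$ and $p\ge1$,*
$$E_\theta(|s|^p\mid y)\le C_pb(y)^p,\qquad |E_\theta(u\mid y)-a(y)-\Gamma(y)\theta|\le Cb(y)^3|\theta|^2,$$
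$$|E_\theta(s\mid y)-E_0(s\mid y)|+\|\operatorname{cov}_\theta(u\mid y)-\Gamma(y)\|\le Cb(y)^3|\theta|.$$

*Proof.* Choose $x>0$ with $E_0e^{2x|s|}<\infty$, and let $b(y)=1+\log E_0(e^{2x|s|}\mid y)$. The conditional law under $\theta$ is the tilt of that under $0$ by $\exp[\{\phi(\theta)-\phi(0)\}^Ts]$. If $|\phi(\theta)-\phi(0)|\le x$, Jensen's inequality bounds the normalizing constant below by $e^{-b(y)}$. Hence $E_\theta(e^{x|s|}\mid y)\le e^{2b(y)}$, which gives the moment bound.

The other bounds follow from Taylor's theorem, because the derivatives involved are combinations of conditional cumulants of order at most three. ∎

**Lemma 3.6.** *Suppose $n$ completed observations have averages $\bar s$ and $\bar u$, with $n$ large and $\rho=|\bar s-s^*|$ small. Let $\theta$ be a draw from their posterior, and let $\zeta=\sqrt n(\theta-E\theta)$. Then*
$$|E\theta-\bar u|\le C(\rho^2+n^{-1}),\qquad E|\zeta|^p\le C_p,\qquad
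|Ee^{\mathrm ix^T\zeta}-e^{-|x|^2/2}|\le C(\rho+n^{-1/2})|x|^2.$$

*Proof.* The concave function $f(\theta)=\phi(\theta)^T\bar s$ has gradient $\bar u=O(\rho)$ at $0$ and Hessian $-I+O(\rho+|\theta|)$ nearby. Its maximizer is therefore $\tilde\theta=\bar u+O(\rho^2)$. For a small fixed $r_0$ and $|z|\le r_0$,
$$f(\tilde\theta+z)-f(\tilde\theta)=-|z|^2/2+O\{(\rho+|z|)|z|^2\}\le-|z|^2/4.$$
By concavity, the difference is at most $-r_0|z|/4$ for $|z|>r_0$. Since the prior is proper, that region contributes $O(e^{-cn})$ to every moment.

Inside the ball, put $y=\sqrt n\,z$. By (A2), the posterior density divided by its value at $\tilde\theta$ differs from $e^{-|y|^2/2}$ by at most $C(\rho+n^{-1/2})(1+|y|^3)e^{-|y|^2/4}$. So the law of $\sqrt n(\theta-\tilde\theta)$ is within $C_p(\rho+n^{-1/2})$ of $N(0,I)$ in total variation weighted by $1+|y|^p$. This proves the first two claims.

For the third, compare expectations of $e^{\mathrm ix^Ty}-1-\mathrm ix^Ty$. This function is bounded by $|x|^2|y|^2$. Its gradient is bounded by $|x|^2|y|$, which controls the effect of centering. ∎

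For the analysis, let $t_0$ be large and start the chain at $\theta_0=\xi_0$, with $\zeta_0\sim N(0,I)$ independent of the data. Add two safeguards.

* Draw latent variables at $\theta_j'=\theta_j1\{|\theta_j|\le2h_j\}$ instead of $\theta_j$.
* Let $\bar s_k,\bar u_k$ be the completed averages at step $k$. If $|\bar s_k-s^*|>n_k^{2\epsilon}h_k$, draw $\theta_k$ from $N(\bar u_k,I/n_k)$ instead of the posterior.

The safeguarded chain can be coupled to agree with the original chain from the same start until a safeguard is first used.

Let $e_{ij}$ be the value of $u$ at latent draw $(i,j)$ minus its conditional mean. For $k\ge1$, let $\zeta_k/\sqrt{n_k}$ be $\theta_k$ minus its conditional mean. In the order drawn, these noises are martingale differences for a filtration that contains all the data. By the last two lemmas, each of their moments is uniformly bounded. Define $\hat\theta$ by (3.3) with these noises.

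**Lemma 3.7.** *With probability at least $1-C/t_0$, no safeguard is ever used and, for all $k$,*
$$|\theta_k|\le2h_k,\qquad|\theta_k-\hat\theta_k|\le Ct_0^{-4\epsilon}\sigma_k.$$

*Proof.* Lemmas 3.5 and 3.6 give, for $k\ge1$,
$$\theta_k=\xi_k+\frac1{n_k}\sum_{i\le n_k}\Gamma_i\theta'_{\tau_k(i)}+r_k,\qquad
|r_k|\le Cn_k^{4\epsilon}h_k^2+C\max_{i\le n_k}b(Y_i)^3\,\{P(h^2)\}_k.\tag{3.4}$$
Set $r_0=0$. The difficulty is to replace $\Gamma_i$ by $\Gamma$, since $\theta_{\tau_k(i)}$ may depend on $Y_i$. We will do so by substituting (3.4) into itself.

*Step 1: moment bounds.* For martingale differences $X_m$ and $p\ge2$, the inequalities of Burkholder [2] and Minkowski give
$$\Big\|\sum X_m\Big\|_p^2\le C_p\sum\|X_m\|_p^2.\tag{3.5}$$
Fix $k\geq 1$, and write $n=n_k$ and $\tau=\tau_k$. Define
$$\xi_k^s=\bar s_k-s^*-\frac1n\sum_{i\le n}\{E_{\theta'_{\tau(i)}}(s\mid Y_i)-E_0(s\mid Y_i)\}.$$
This is an average of centered i.i.d. terms plus an average of martingale differences. By (3.5), both $\xi_k^s$ and $\xi_k$ have $L^p$ norm at most $C_pn^{-1/2}$. Likewise $\|\xi_0\|_p\le C_pt_0^{-1/2}$.

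For each latent draw $(j,l)$ with $l<k$, let
$$S_{jl}=\{i\le n:\tau(i)\ge1,\ j\le n_{\tau(i)},\ \tau_{\tau(i)}(j)=l\},\qquad
H_{jl}=\frac1n\sum_{i\in S_{jl}}\frac{\Gamma_i-\Gamma}{n_{\tau(i)}}.$$
Thus $S_{jl}$ contains the indices $i$ for which draw $(j,l)$ was in use when $\theta_{\tau(i)}$ was generated. These sets are deterministic, and each $i$ belongs to at most $n_{\tau(i)}$ of them. By (3.5),
$$\|H_{jl}\|_p^2\le C_pn^{-2}\sum_{i\in S_{jl}}n_{\tau(i)}^{-2}.\tag{3.6}$$
Put
$$R_k=\frac1n\sum_{i\le n}(\Gamma_i-\Gamma)\xi_{\tau(i)},\qquad Q_k=\sum_{(j,l)}\|H_{jl}\|\,\|\Gamma_j\|\,h_l.$$
We claim that
$$\|R_k\|_p+\|Q_k\|_p\le C_pn^{-12\epsilon}h_k.\tag{3.7}$$

Note that $\sum_i1/n_{\tau(i)}\le C\log n$ by (3.1). Split $R_k$ according to the three parts of $\xi$.

* The $\bar a$ part is a bilinear form in $\Gamma_i-\Gamma$ and $a_j$, with coefficients bounded by $C1\{j\le n_{\tau(i)}\}/(n\,n_{\tau(i)})$. Its diagonal has norm at most $C_pn^{-1}\log n$. Applying (3.5) twice to each of the sums over $i<j$ and $i>j$ bounds their squared norms by $C_pn^{-2}\sum_i1/n_{\tau(i)}$.
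* The $e$ part is the martingale sum $\sum H_{jl}e_{jl}$. By (3.5), Hölder's inequality and (3.6), its squared norm has the same bound.
* The $\zeta$ part is a martingale sum in which $\zeta_l$ has coefficient $n^{-1}n_l^{-1/2}\sum_{i:\tau(i)=l}(\Gamma_i-\Gamma)$, times $I_o^{-1/2}$ if $l=0$. The same bound follows again.

Hence $\|R_k\|_p\le C_pn^{-1}\log n$, which suffices.

For $Q_k$, let $x_{jl}=\sum_{i\in S_{jl}}1/n_{\tau(i)}$. Since $n_{\tau(i)}\ge n_{l+1}$ on $S_{jl}$, (3.6) gives
$$n\|H_{jl}\|_{2p}\le C_p(x_{jl}/n_{l+1})^{1/2}\le C_p(n^{-12\epsilon}x_{jl}+n^{12\epsilon}/n_{l+1}).$$
Moreover, $n^{-1}\sum x_{jl}h_l=(P^2h)_k\le h_k/\gamma^2$. By (2.1), $\sum_{l<k}|A_{l+1}|/n_{l+1}\le Cn^\kappa\log n$. As $h$ is bounded,
$$\|Q_k\|_p\le C_p(n^{-12\epsilon}h_k+n^{12\epsilon+\kappa-1}\log n).$$
This proves (3.7), because $24\epsilon\le1/2-\kappa$ and $h_k\ge n^{-1/2+\epsilon}$.

*Step 2: a good event.* Let $\mathcal G$ be the event that $|\xi_0|\le\lambda_0$ and, for all $k\ge1$,
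$$\max_{i\le n_k}b(Y_i)^3\le n_k^\epsilon,\qquad|\xi_k|,|\xi_k^s|\le\lambda_k,\qquad|R_k|+Q_k\le n_k^{-11\epsilon}h_k.$$
By Markov's inequality, these conditions fail at $k$ with probability at most $C_pn_k^{1-p\epsilon}$. At most $Mt^{1+\kappa}$ steps have $n_k\le t$. Taking $p$ large gives $\Pr(\mathcal G^c)\le C/t_0$.

On $\mathcal G$, Lemma 3.5 gives
$$|\bar s_k-s^*|\le\lambda_k+Cn_k^\epsilon(Ph)_k\le n_k^{2\epsilon}h_k,$$
so the second safeguard is never used. Also, (3.4) and Lemma 3.4(a) give $|r_k|\le Cn_k^{4\epsilon-\beta/4}h_k$.

*Step 3: induction.* Work on $\mathcal G$. The claims hold at $k=0$. Suppose they hold before step $k$, so that $\theta_l'=\theta_l$ for $l<k$. Substituting (3.4) for each $\theta_{\tau(i)}$ with $\tau(i)\geq1$ gives
$$\frac1n\sum_i(\Gamma_i-\Gamma)\theta_{\tau(i)}=R_k+\sum_{(j,l)}H_{jl}\Gamma_j\theta_l+\frac1n\sum_i(\Gamma_i-\Gamma)r_{\tau(i)}.$$
The middle term has norm at most $2Q_k$. By Lemma 3.4(a), the last has norm at most $Cn^{5\epsilon-\beta/16}h_k\le Cn^{-7\epsilon}h_k$. For large $t_0$, it follows that
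$$|\theta_k-\Gamma(P\theta)_k-\xi_k|\le n_k^{-6\epsilon}h_k,$$
and the same holds at all earlier steps.

Subtracting (3.3) and iterating, Lemma 3.4(c) yields
$$|\theta_k-\hat\theta_k|\le\sum_jG_{kj}n_j^{-6\epsilon}h_j\le Ct_0^{-4\epsilon}\min(h_k,\sigma_k).$$
Since $|\hat\theta_k|\le(G\lambda)_k=h_k$, we also get $|\theta_k|\le2h_k$. ∎

We can now prove the main result. Let $\psi$ be a real functional that is $C^2$ near $\theta^*$, with gradient $w$ at $\theta^*$. Put $\varsigma_k^2=w^TV_kw$. For a fixed $c_0>0$, we require
$$\varsigma_k^2\ge c_0\sigma_k^2.\tag{3.8}$$
If $w^Tv\ne0$ for a unit eigenvector $v$ of $\Gamma$ with eigenvalue $\gamma$, then (3.8) holds for all schedules and all $k$, with $c_0=(w^Tv)^2$. If $n_k\sigma_k^2$ is bounded, it holds for every $w\ne0$. Constants may now also depend on $\psi$ and $c_0$.

**Theorem 3.8.** *Assume (A1)–(A3). There are $C,c>0$ such that the following hold, with $\Delta=Ct_0^{-c}+\delta_0$, for every schedule satisfying (2.1) and every step $k$ satisfying (3.8).*

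1. *(Spread of the ensemble)*
$$E\sup_x\big|\mu_k\{\psi(\theta)-\psi(\theta^*)\le w^TD_k+x\varsigma_k\}-\Phi(x)\big|\le\Delta.$$
2. *(Error of its center)*
$$\sup_x|\Pr(w^TD_k\le x\varsigma_k)-\Phi(x)|\le Ct_0^{-1/2}.$$
3. *(Coverage) Let $\psi_{(1)}\le\cdots\le\psi_{(L)}$ be the ordered values of $\psi$ in the ensemble at step $k$. For all $L$ and $1\le l_1<l_2\le L$,*
$$\Big|\Pr\{\psi_{(l_1)}\le\psi(\theta^*)\le\psi_{(l_2)}\}-\frac{l_2-l_1}{L+1}\Big|\le C\sqrt\Delta.$$

*Probabilities refer to the data under the fixed $\theta^*$ and to the simulation.*

*Proof.* We may assume that $t_0$ is large. Let $\Lambda=\sum_jG_{kj}/n_j$. Lemmas 3.3 and 3.4(b) and condition (3.8) give
$$\Lambda\le Ct_0^{-1/2}\varsigma_k,\qquad\sum_j\alpha_{ij}(\gamma)\le\Lambda,\qquad
\sum_{(i,j)}\alpha_{ij}(\gamma)^2+\sum_j\alpha_j(\gamma)^2\le C\varsigma_k^2.\tag{3.9}$$

For part 2, write $w^TD_k=\sum_ic_i^Ta_i$. The vectors $c_i$ are deterministic, with $|c_i|\le C\Lambda$ and $\sum|c_i|^2\le C\varsigma_k^2$. The Berry–Esseen theorem [6] bounds the error by $C\sum|c_i|^3/\varsigma_k^3\le Ct_0^{-1/2}$.

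For part 1, consider the safeguarded chain. Write $w^TN_k/\varsigma_k=\sum_mX_m$, with one term for each noise, in the order drawn. Assign to each term a target variance $\nu_m$:
$$\nu_m=w^T\alpha_{ij}(\Gamma)\Gamma_i\alpha_{ij}(\Gamma)w/\varsigma_k^2\ \text{ for }e_{ij},\qquad
\nu_m=|\alpha_j(\Gamma)w|^2/\varsigma_k^2\ \text{ for }\zeta_j.$$
These depend only on the data $Y$. By Lemma 3.3, $E\sum\nu_m=1$. By independence of the $\Gamma_i$ and (3.9),
$$\operatorname{var}\Big(\sum\nu_m\Big)\le C\varsigma_k^{-4}\sum_i\Big\{\sum_j\alpha_{ij}(\gamma)^2\Big\}^2\le C/t_0.$$

Let $\chi_m$ be the characteristic function of $X_m$ given the data and earlier draws. Replacing the terms by Gaussian variables one at a time, starting from the last, gives
$$\big|E(e^{\mathrm ix\sum X_m}\mid Y)-e^{-x^2\sum\nu_m/2}\big|\le\sum_mE\big(|\chi_m(x)-e^{-x^2\nu_m/2}|\,\big|\,Y\big).$$
For a latent draw, Lemma 3.5 and a third-order expansion bound the summand by
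$$Cb(Y_i)^3\{x^2h_j\alpha_{ij}(\gamma)^2/\varsigma_k^2+|x|^3\alpha_{ij}(\gamma)^3/\varsigma_k^3\}.$$
For a parameter draw, Lemma 3.6 bounds it by $Cx^2n_j^{2\epsilon}h_j\alpha_j(\gamma)^2/\varsigma_k^2$. Since $n_j^{2\epsilon}h_j\le Ct_0^{-4\epsilon}$, summing with (3.9) gives
$$E\big|E(e^{\mathrm ix\sum X_m}\mid Y)-e^{-x^2/2}\big|\le Ct_0^{-4\epsilon}(x^2+|x|^3).$$

By Esseen's smoothing inequality [6], the Kolmogorov distance from $\Phi$ of a law with characteristic function $\chi$ is at most
$$C\int_{-T}^T\frac{|\chi(x)-e^{-x^2/2}|}{|x|}\,dx+\frac CT.$$
With $T=t_0^\epsilon$, the conditional law of $w^TN_k/\varsigma_k$ has expected distance at most $Ct_0^{-\epsilon}$.

On the event of Lemma 3.7,
$$|\psi(\theta_k)-\psi(\theta^*)-w^TD_k-w^TN_k|\le Ch_k^2+Ct_0^{-4\epsilon}\sigma_k\le Ct_0^{-4\epsilon}\varsigma_k.$$
The last inequality uses $h_k^2\le Cn_k^{-6\epsilon}h_k$, $G_{kk}=1$ and Lemma 3.4(c). Removing the safeguards adds at most $C/t_0$ to the expected distance. Restoring the initial law $\mu_0$ adds at most $\delta_0$. This proves part 1.

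For part 3, put $U=\mu_k\{\psi\le\psi(\theta^*)\}$ and $U'=\mu_k\{\psi<\psi(\theta^*)\}$. By part 1, both are within $\Delta$ in $L^1$ of $\Phi(-w^TD_k/\varsigma_k)$. By part 2 and Markov's inequality, both have laws within Kolmogorov distance $C\sqrt\Delta$ of the uniform law.

The chains are i.i.d. given the data, so the coverage equals $EB_{l_1}(U)-EB_{l_2}(U')$, where $B_l(x)=\Pr\{\mathrm{Bin}(L,x)\ge l\}$. Each $B_l$ increases from $0$ to $1$ and has integral $1-l/(L+1)$. The claim follows. ∎

### 3.4. Relationship between the budget and interval length

In a direction of greatest missing information, the limiting posterior variance is $1/\{(1-\gamma)n_k\}$. The ensemble's normal approximation inflates it by the factor
$$\iota_k=(1-\gamma)n_k\sigma_k^2=1+n_k\sum_{m=t_0}^{n_k-1}\frac{F_k(m;\gamma)^2}{m(m+1)}.\tag{3.10}$$

**Theorem 3.9.** *Fix $t_0$ and let $k\to\infty$.*

1. *Every schedule satisfying (2.1) with $\kappa=0$ has $\limsup\iota_k\ge1+\gamma^2/(32M)$.*
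2. *For geometric sweeps with $M(1-\gamma^2)>1$, $\ \iota_k\to1+\gamma^2/\{M(1-\gamma^2)-1\}$.*
3. *With no storage, $\iota_k\to1+\gamma^2/(1-2\gamma)$ if $\gamma<1/2$. It is of order $\log n_k$ if $\gamma=1/2$, and of order $n_k^{2\gamma-1}$ if $\gamma>1/2$.*

*Proof.* (1) Let $x=1/(8M)$. Call $k$ *stale* if at least half of the indices $i\le n_k$ have $n_{\tau_k(i)}\le(1-x)n_k$. At a stale step, $F_k(m;\gamma)\ge\gamma/2$ for $m\ge\lfloor(1-x)n_k\rfloor$. Then (3.10) gives $\iota_k\ge1+\gamma^2x/4$.

Suppose only finitely many steps are stale. Then $n_{k-1}>(1-x)n_k$ for large $k$. Let $k'$ be the last index with $n_{k'}\le(1-x)n_k$. For large $k$ we have $n_{k'}>(1-x)^2n_k$, and more than $n_k/2$ latent variables were drawn in steps $k'+1,\ldots,k$. Hence
$$\sum_{k'<j\le k}|A_j|>\frac{n_k}2\ge\frac{n_k-n_{k'}}{4x}=2M(n_k-n_{k'}).$$
Iterating gives $\sum_{j\le k}|A_j|\ge2Mn_k-O(1)$, which contradicts (2.1).

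(2) The backward walk moves from $k$ to $k-1$. Of two independent stopped walks, the shorter makes at least $r\le k$ moves with probability $\gamma^{2r}$. Also $n_k/n_{k-r}\to q^r$ and $n_k/n_{k-r}\le Cq^r$. By (3.2) and dominated convergence, $\iota_k\to(1-\gamma^2)/(1-q\gamma^2)$. Substitute $q=M/(M-1)$.

(3) Here $n_{\tau_k(i)}=\max(i-1,t_0)$. Fix $m\ge t_0$. For $n=n_k>m$, write $F_k(m;\gamma)=\gamma S_n/n$. Conditioning on the first move gives $S_{m+1}=m+1$ and $S_{n+1}=(1+\gamma/n)S_n$. Hence $F_k(m;\gamma)=\gamma(m/n)^{1-\gamma}\{1+O(1/m)\}$, and
$$\iota_k=1+\gamma^2n^{2\gamma-1}\sum_{m=t_0}^{n-1}m^{-2\gamma}\{1+O(1/m)\}.$$
The three cases follow. ∎

**Corollary 3.10.** *Assume (A1)–(A3) and (2.2). There is $c_1>0$, depending only on $\gamma$ and $M$, such that every schedule with $\kappa=0$ satisfies*
$$\limsup_kE\|\mu_k-\pi_{n_k}\|_{TV}\ge c_1-2\Delta.$$
*With no storage and $\gamma\ge1/2$, the lower limit is at least $1-2\Delta$.*

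*Proof.* Apply Theorem 3.8 to $\psi(\theta)=v^T\theta$, where $v$ is a leading unit eigenvector of $\Gamma$. Consider the interval centered at $v^TI_o^{-1}\bar a_{n_k}$ with half-width $x\{(1-\gamma)n_k\}^{-1/2}$. Its expected posterior mass tends to $2\Phi(x)-1$. Its expected ensemble mass is at most $2\Phi(x/\sqrt{\iota_k})-1+2\Delta$. Now use Theorem 3.9, taking $x=1$ for the first claim and $x$ arbitrarily large for the second. ∎

## 4. Finite Gaussian Mixtures

Consider a mixture of a known number $K\ge2$ of univariate normals, with unknown weights, means and variances. Assume that the true weights are positive and the true means are distinct. Use a symmetric Dirichlet prior for the weights and a common conjugate normal–gamma prior for the components.

The posterior has $K!$ symmetric copies of each mode. In a four-component example, Yang and Dunson [18] found that their stopping rule required nearly exponentially many sweeps per observation. For functionals that ignore the labels, calibrated intervals can be had at bounded cost.

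**Corollary 4.1.** *Let $\mu_0$ be the posterior at sample size $t_0$. Let $\psi$ be invariant under relabeling and $C^2$ near $\theta^*$. For schedules satisfying (2.1) and steps satisfying (3.8), the conclusions of Theorem 3.8 hold with $\Delta\to0$ as $t_0\to\infty$.*

*Proof.* The complete data form a regular exponential family, so (A1) and (A2) hold in its natural parameter. Products of distinct normal densities with $1,y,y^2$ are linearly independent, as comparison of their tails shows. Hence $I_o$ is nonsingular. The observation does not determine its label, so $I_o\ne I_c$.

The sampler commutes with relabeling. We may therefore sort the means in $\theta_0$ without changing the law of $\psi(\theta_k)$. The sorted draw follows the posterior for the prior restricted to ordered means, and it remains to check the testing condition for that model.

Suppose a sequence of ordered mixtures converges weakly to the truth. Along a subsequence, the weights converge and each component converges vaguely to a normal law, a point mass or zero. Identifiability [14] forces the parameters to converge to $\theta^*$. Mixtures outside any neighborhood of $\theta^*$ are thus separated from the truth in Kolmogorov distance. Kolmogorov–Smirnov tests are then uniformly consistent, and (2.2) holds for the sorted posterior. ∎

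Examples of $\psi$ include the $j$th smallest mean and the density at a point. If $\gamma<1/2$, the sampler with no storage satisfies (3.8) for every such functional with nonzero gradient. After the first step, each chain then keeps only $3K$ running sums and its current parameter.

## 5. Sequential Probit Regression

Let the covariates $x_i$ be bounded and i.i.d., with $E(xx^T)$ nonsingular. Let $Z_i\mid x_i\sim N(x_i^T\theta,1)$, and observe $Y_i=(x_i,1\{Z_i>0\})$. With a Gaussian prior, Section 2.2 gives a sequential version of the Albert–Chib sampler [1].

**Corollary 5.1.** *This model satisfies (A1)–(A3) and (2.2). Thus Theorem 3.8 and Corollary 3.10 apply, with $\Delta\to0$ as $t_0\to\infty$ when $\mu_0=\pi_{t_0}$.*

*Proof.* The complete-data exponent $zx^T\theta-(x^T\theta)^2/2$ satisfies (A1), and (A2) is immediate. In the original coordinates,
$$I_c=E(xx^T),\qquad I_o=E\bigg[\frac{\Phi'(x^T\theta^*)^2}{\Phi(x^T\theta^*)\{1-\Phi(x^T\theta^*)\}}\,xx^T\bigg].$$
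The scalar weight lies strictly between $0$ and $1$, which gives (A3).

The map $\theta\mapsto E_\theta(x1\{Z>0\})=E\{x\Phi(x^T\theta)\}$ is the gradient of a strictly convex function. Outside any neighborhood of $\theta^*$, it therefore stays a positive distance from its value at $\theta^*$. The corresponding sample mean gives uniformly consistent tests. ∎

At $\theta^*=0$ we have $\gamma=1-2/\pi$. The sampler with no storage has limiting inflation $4/\{\pi(4-\pi)\}\approx1.48$, so its intervals are about 22% longer than posterior intervals.

In the intercept-only model with $\theta^*=1$, we have $\gamma\approx0.56$. The same sampler then gives intervals with length of order $t^{\gamma-1}\approx t^{-0.44}$, and its expected total variation distance from the posterior has lower limit at least $1-2\Delta$. In both examples the coverage error is at most $C\sqrt\Delta$ at every time.

## 6. Discussions

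An ensemble that lags behind the posterior has a center that is too variable and a spread that is too wide. In the models studied here, these two excesses agree asymptotically for every admissible schedule. After one converged start, the schedule can therefore be chosen for cost and interval length without sacrificing coverage. The distance to the posterior does not detect this property.

The coverage bound holds at each time, with a constant that does not depend on time. It does not assert simultaneous coverage at all times. We have assumed correct specification, a fixed parameter dimension and a schedule independent of the data, so the adaptive stopping rule of [18] is not covered. We also make no claim for functionals violating (3.8), for which nonlinear effects from a slow direction may dominate.

Theorem 3.1 holds for arbitrary Bayesian models, and Corollary 3.2 already covers fixed-lag Gibbs sampling in linear Gaussian state-space models with known system matrices. Extending Theorem 3.8 to static parameters of nonlinear state-space models, and to nonparametric priors, remains open.

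## References

[1] Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88, 669–679.

[2] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

[3] Canini, K. R., Shi, L. and Griffiths, T. L. (2009). Online inference of topics with latent Dirichlet allocation. *Proc. AISTATS.*

[4] Cappé, O. and Moulines, E. (2009). On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B* 71, 593–613.

[5] Cockayne, J., Ipsen, I. C. F., Oates, C. J. and Reid, T. W. (2021). Probabilistic iterative methods for linear systems. *J. Mach. Learn. Res.* 22. arXiv:2012.12615.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Chapter XVI. Wiley.

[7] Geweke, J. (2004). Getting it right: joint distribution tests of posterior simulators. *J. Amer. Statist. Assoc.* 99, 799–804.

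[8] Grosse, R. B., Ghahramani, Z. and Adams, R. P. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

[9] Guhaniyogi, R., Qamar, S. and Dunson, D. B. (2018). Bayesian conditional density filtering. *J. Comput. Graph. Statist.* 27. arXiv:1401.3632.

[10] Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J. and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. *Statist. Sci.* 30, 328–351.

[11] Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* 89, 278–288.

[12] Lee, H., Mangoubi, O. and Vishnoi, N. K. (2019). Online sampling from log-concave distributions. *Proc. NeurIPS.* arXiv:1902.08179.

[13] Polson, N. G., Stroud, J. R. and Müller, P. (2008). Practical filtering with sequential parameter learning. *J. R. Stat. Soc. B* 70, 413–428.

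[14] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1265–1269.

[15] Titterington, D. M. (1984). Recursive parameter estimation using incomplete data. *J. R. Stat. Soc. B* 46, 257–267.

[16] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[17] Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* 85, 935–948.

[18] Yang, Y. and Dunson, D. B. (2013). Sequential Markov chain Monte Carlo. arXiv:1308.3861.
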